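# Batched Kernelized Bandits: Trading Confidence for Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a function of bounded RKHS norm from noisy evaluations that arrive in batches. We ask how many batches are needed if the regret must be near-optimal only with probability $1-\delta$, for a fixed $\delta\in(0,1)$. For expected regret, Ma, Chen and Scarlett (2026) showed that the answer is $\ell_T(1+o(1))$ for an explicit $\ell_T=\Theta(\log\log T)$, whether or not batch sizes are adaptive. They conjectured that their lower bounds also hold with constant probability. We show that this depends on the kernel. For every Matérn kernel, $(1-\delta)\ell_T+O(1)$ adaptive batches are necessary and sufficient, while fixed batches require $\ell_T+O(1)$. Hence the conjecture fails, and adaptivity saves a $\delta$ fraction of the batches. For the squared exponential kernel, we prove the conjecture with probability arbitrarily close to one and with a larger logarithmic factor, so that $\ell_T+O(1)$ batches are required at every confidence level.

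## 1 Introduction

In kernelized bandits, a learner maximizes an unknown function in a Reproducing Kernel Hilbert Space (RKHS) using $T$ noisy evaluations. When evaluations run in parallel, the number of batches $B$ becomes a second resource. Li and Scarlett (2022) showed that $O(\log\log T)$ batches give near-optimal regret. Ma, Chen and Scarlett (2026), henceforth MCS, found the leading constant. They also proved that choosing batch sizes adaptively does not appreciably reduce the minimax expected regret.

The upper bounds in these works hold with a prescribed probability $1-\delta$. The lower bound for adaptive batches holds in expectation, or with a probability below $1/(11B)$, and MCS expect it to extend to constant probability. This suggests a quantitative question: *how many batches can be saved by accepting a failure probability of $\delta$?*

Let $\eta=\frac12$ for the squared exponential (SE) kernel and $\eta=\frac{\nu}{2\nu+d}$ for the Matérn kernel, and set
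$$\ell_T=\log_{1/\eta}\frac{\log T}{\log\log T}.$$
Our contributions are the following.

- For the Matérn kernel, we give an algorithm that uses $B$ batches and attains the regret of $K>B$ batches with probability $(B-O(1))/K$ (Theorem 1). This disproves the conjecture of MCS for all $(\nu,d)$.
- We show that this probability is optimal to within $O(1/K)$ (Theorem 2).
- For the SE kernel, we prove a lower bound for adaptive batches that holds with probability arbitrarily close to one (Theorem 3). It implies the conjecture, and nearly doubles the power of $\log T$ in the bound of MCS.
- We determine the number of batches needed for near-optimal regret with probability $1-\delta$, up to an additive constant (Corollary 1):

| Kernel | Fixed batches | Adaptive batches |
|---|---|---|
| SE | $\ell_T+O(1)$ | $\ell_T+O(1)$ |
| Matérn | $\ell_T+O(1)$ | $(1-\delta)\,\ell_T+O(1)$ |

### 1.1 Related Work

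**Upper bounds for kernelized bandits.** Srinivas et al. (2010) bounded regret through the maximum information gain. The BPE algorithm of Li and Scarlett (2022) reaches near-optimal regret by elimination, and we keep that structure. Our estimates use local polynomials (Shekhar and Javidi, 2020; Liu et al., 2021) and barycentric spanners (Awerbuch and Kleinberg, 2008). We also exploit the classical fact that Sobolev functions can be estimated faster in $L^2$ than in $L^\infty$ (Nemirovski, 2000).

**Lower bounds for kernelized bandits.** Scarlett et al. (2017) used bump functions to obtain lower bounds for both kernels. Their SE bound was raised to $\Omega\big(\sqrt{T(\log T/\log\log T)^d}\big)$ by Iwazaki (2026) on the sphere and by Ma and Scarlett (2026) on the cube. These results concern sequential algorithms. Theorem 3 carries the same logarithmic factor over to the batched setting.

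**Batched settings.** Gao et al. (2019) introduced reference batches to handle adaptive batch sizes with finitely many arms, and MCS developed the kernelized version. These proofs test one scale per instance, so they exhibit a bad event of probability about $1/B$. Theorem 2 is a refinement of that argument. Theorem 3 instead tests all scales in one instance, using symmetry between arms in a way related to the permutation arguments of Simchowitz et al. (2017). Lyu and Huang (2026) separate adaptive from fixed batches for Lipschitz bandits with one bit of memory. Our separation involves no memory constraint.

**Fixed confidence.** Minimax quantiles have been studied in estimation (Ma, Verchand and Samworth, 2024) and in interactive decision making (Bongole et al., 2025). To our knowledge, the dependence of the number of batches on a fixed confidence level has not been determined before.

## 2 Problem Setup

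The unknown function $f$ on $[0,1]^d$ satisfies $\|f\|_k\le\Psi$. The kernel $k$ is either the SE kernel $\exp(-\|x-x'\|^2/(2l^2))$, or the Matérn kernel with smoothness $\nu>0$, length-scale $l$, and $k(x,x)=1$. Query $x_t$ produces $y_t=f(x_t)+z_t$, with independent noise $z_t\sim N(0,\sigma^2)$.

An algorithm with $B$ batches chooses endpoints $0=t_0<t_1\le\dots\le t_B=T$, where equality is allowed so that batches may go unused. At time $t_{i-1}$ it selects $t_i$ and all queries of batch $i$, using $y_1,\dots,y_{t_{i-1}}$ and its internal randomness. Following MCS, we distinguish two cases.

- *Fixed batches:* every $t_i$ is a predetermined number.
- *Adaptive batches:* only $t_1$ is a predetermined number.

Write $r(x)=\max f-f(x)$ and $R_T=\sum_{t\le T}r(x_t)$. Probabilities are over the noise and the internal randomness. Constants may depend on the known parameters $(d,\nu,l,\Psi,\sigma)$, but not on $T$, $B$, or the integer $K$ below.

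For $K\ge2$ and $U>1$, define
$$\rho_K=\frac{1-\eta}{1-\eta^K},\qquad n_j=U^{\frac{1-\eta^j}{1-\eta^K}}\quad(0\le j\le K).$$
We call $(n_j)$ the *reference sequence for $(U,K)$*. It increases from $n_0=1$ to $n_K=U$ and satisfies
$$n_{j+1}\,n_j^{-\eta}=U^{\rho_K}.\tag{1}$$
The exponent $\rho_K$ decreases strictly to $1-\eta$ as $K$ grows.

## 3 Upper Bounds

### 3.1 Preliminaries and Existing Results

The functions in the RKHS ball are uniformly Hölder continuous. Hence there is a grid $\mathcal X_0$, of size polynomial in $T$, on which every such function comes within $1/T$ of its maximum. Restricting to $\mathcal X_0$ adds at most $1$ to the regret, and we do so for all upper bounds.

**Lemma 1** (Li and Scarlett, 2022, Lemma 4; see also MCS, Appendix A). *Run BPE on $\mathcal X_0$ with fixed batch sizes $N_1,\dots,N_K$. With probability at least $1-\delta$, every batch $i\ge2$ has regret*
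$$O\Big(N_i\sqrt{\gamma_{N_{i-1}}\log(|\mathcal X_0|K/\delta)/N_{i-1}}\Big),$$
*where $\gamma_t$ is the maximum information gain.*

It is known that $\gamma_t=O((\log t)^{d+1})$ for the SE kernel (Srinivas et al., 2010) and $\gamma_t=O(t^{1-2\eta}(\log t)^{2\eta})$ for the Matérn kernel (Vakili et al., 2021). Take $N_i=\lceil n_i\rceil$ with $U=T$, and stop at time $T$. The first batch costs at most $2\Psi N_1$. By (1), $K$ fixed batches therefore give, for both kernels,
$$R_T=O\big(KT^{\rho_K}(\log T)^{d/2+1}\big)\quad\text{with probability at least }1-1/T.\tag{2}$$

The rest of this section concerns the Matérn kernel. Let $\mathcal P$ be the space of polynomials of total degree less than $\nu+d/2$, and let $P=\dim\mathcal P$. For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ be the dyadic partition of $[0,1]^d$ into cubes of side $h$. For a cube $Q$, put
$$e_Q=(P+1)\inf_{p\in\mathcal P}\sup_{x\in Q}|f(x)-p(x)|.$$
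The following standard estimate is derived in Appendix A.1.

**Lemma 2.** *There is a constant $A\ge1$ such that $\sum_{Q\in\mathcal Q_h}e_Q^2\le A^2h^{2\nu}$ for all dyadic $h$ and all $\|f\|_k\le\Psi$.*

### 3.2 The Skipping Algorithm

**Estimation.** The routine $\mathrm{Est}(S,h,\epsilon)$ takes a set $S\subseteq\mathcal X_0$. In each $Q\in\mathcal Q_h$ meeting $S$, it selects at most $P$ points $w_i\in S\cap Q$ and weights $|\lambda_i(x)|\le1$ such that
$$p(x)=\sum_i\lambda_i(x)p(w_i)\qquad(p\in\mathcal P,\ x\in S\cap Q).$$
Such points exist: among the evaluation functionals $p\mapsto p(x)$ with $x\in S\cap Q$, choose a basis of their span with maximal absolute determinant, and apply Cramer's rule.

The routine queries each $w_i$ exactly $\lceil32P^2\sigma^2\epsilon^{-2}\log T\rceil$ times. It returns $\hat f(x)=\sum_i\lambda_i(x)\bar y_i$, where $\bar y_i$ is the sample mean at $w_i$. If every sample mean is within $\epsilon/(2P)$ of its expectation, then
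$$|\hat f(x)-f(x)|\le\epsilon/2+e_Q\qquad(x\in S\cap Q).\tag{3}$$

**Parameters.** Let $\kappa\ge1$ be the least integer with $\eta^\kappa\le(1-2\eta)^2$. In particular, $\kappa=1$ when $d\ge2\nu$. Take $K\ge\kappa+3$ and the reference sequence for $(T/\log T,K)$. Put $\epsilon_j=n_j^{-\eta}$ and $\epsilon_*=\epsilon_{K-1}$. Let $h(\epsilon)$ be the largest dyadic $h$ with $Ah^\nu\le\epsilon/2$. We use two kinds of calls.

- A *level-$j$ call* on $S$ is $\mathrm{Est}(S,h(\epsilon_j),\epsilon_j)$. Its output is $\hat f_j$.
- The *pilot call* on $S_0$ is $\mathrm{Est}(S_0,\tilde h,\epsilon_*)$, where $\tilde h=h(\epsilon_*^{2\eta})$. Its output is $\tilde f$.

The pilot uses the final noise accuracy on coarse cubes. It may be badly wrong on a few cubes, so we replace its maximum by a robust version. The *benchmark* $m$ is the unique solution of
$$\tilde h^d\sum_{Q\in\mathcal Q_{\tilde h}:\,Q\cap S_0\ne\emptyset}\Big(\max_{S_0\cap Q}\tilde f-m\Big)_+=\epsilon_*.\tag{4}$$

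**Skipped levels.** If $B\ge K$, set $\mathcal J=\emptyset$. If $\kappa+5\le B<K$, arrange the levels $\kappa+1,\dots,K-2$ in a cycle, and let $\mathcal J$ be a uniformly random arc of $K-B+2$ levels. As a set of integers, $\mathcal J$ consists of at most two runs.

> **Algorithm 1.** Start with $S=\mathcal X_0$, and go through the levels $1,\dots,K-1$ in order.
>
> 1. *Ordinary batch.* A level $j\notin\mathcal J$ takes one batch. Make a level-$j$ call on $S$, then keep the points with $\hat f_j(x)\ge\max_S\hat f_j-2\epsilon_j$. For $j=\kappa$, the same batch also contains the pilot call, with $S_0$ equal to $S$ before this elimination.
> 2. *Merged batch.* A maximal run $\{a+1,\dots,b\}\subseteq\mathcal J$ takes one batch in total. Set $S^{a+1}=S$, and
> $$S^j=\{x\in S:\tilde f(x)\ge m-4\epsilon_{j-1}\}\qquad(a+1<j\le b).$$
> Make a level-$j$ call on $S^j$ for every $j$ in the run. With $j(x)=\max\{j:x\in S^j\}$, keep the points satisfying $\hat f_{j(x)}(x)+\epsilon_{j(x)}\ge m$.
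> 3. *Final batch.* After level $K-1$, query any one point of $S$ until time $T$.
>
> Stop whenever time $T$ is reached. If $S$ becomes empty, finish with one arbitrary batch.

The first batch has a predetermined size. When $B<K$, the number of batches is at most $(K-1)-(K-B+2)+2+1=B$.

### 3.3 Regret Analysis

**Theorem 1.** *Consider the Matérn kernel, let $T$ be sufficiently large, and let $\kappa+5\le B<K\le T$. For every $f$ with $\|f\|_k\le\Psi$, Algorithm 1 uses at most $B$ adaptive batches and satisfies*
$$R_T=O\big(K\,T^{\rho_K}(\log T)^{1-\rho_K}\big)$$
*with probability at least*
$$\frac{B-\kappa-4}{K-\kappa-2}-\frac1T.$$
*If instead $\kappa+3\le K\le\min\{B,T\}$, the same bound holds with probability at least $1-1/T$.*

**Remark 1.** For constant $B$, taking $K=B+1$ gives a strictly smaller power of $T$ than $T^{\rho_B}$, with failure probability at most $\frac{3}{B-\kappa-1}+\frac1T$. For example, when $d\ge2\nu$, nine adaptive batches have median regret $T^{\rho_{10}+o(1)}$ or less on every $f$. Nine fixed batches have median regret $\Omega(T^{\rho_9})$ on some $f$, by Theorem 2 below.

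**Remark 2.** Internal randomness is not needed. The difference of two extra observations at one point in the first batch is $N(0,2\sigma^2)$ and independent of the other observations, so it can be used to draw $\mathcal J$.

The proof is in Appendix A.1, and its idea is as follows. The pilot has *average* error at most $\epsilon_*$. Guided by it, the algorithm can plan many levels at once while losing little relative to $m$. The remaining loss is $\Delta=\max f-m$ per query.

If $\Delta$ is small relative to the skipped accuracies, this loss is affordable. If $\Delta$ is large relative to them, earlier batches have already reduced $S$ to a region so small that all further exploration is cheap. Thus, given the first $\kappa$ batches, at most one level is unsafe to skip, namely the one with accuracy about $\Delta$.

## 4 Lower Bounds

### 4.1 Existing Results

For a constant number of fixed batches, Li and Scarlett (2022, Theorem 3) show that $R_T=\Omega(T^{\rho_B})$ with probability at least $3/4$ on some $f$. For adaptive batches, MCS (Theorem 2 and Corollary 1) prove the bounds
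$$\Omega\big(B^{-2}T^{\rho_B}(\log T)^{d(1-\rho_B)/2}\big)\ \ \text{(SE)},\qquad\Omega\big(B^{-(2\eta+1)}T^{\rho_B}\big)\ \ \text{(Matérn)}.\tag{5}$$
These hold in expectation, and with any probability below $1/(11B)$. Their conjecture is that (5) holds, up to dimension-independent logarithmic factors, with a probability that does not depend on $B$.

### 4.2 The Matérn Kernel

**Theorem 2.** *For the Matérn kernel there are constants $c,c'>0$ with the following property. Let $T,B,K\ge2$ and $\alpha\in(0,1)$. For any algorithm with $B$ adaptive batches, some $f$ with $\|f\|_k\le\Psi$ satisfies*
$$\mathbb P\big(R_T\ge c\,\alpha^{c'}T^{\rho_K}\big)\ge1-\frac{B-2}{K-1}-\alpha.$$
*If the batches are fixed and $K\ge B$, the right-hand side can be replaced by $1-\alpha$.*

**Remark 3.** Fix $B\ge\kappa+5$. By Theorem 2 with $K=B$, an $\Omega(T^{\rho_B})$ lower bound holds with any probability below $\frac1{B-1}$. By Remark 1, it fails with any probability above $\frac3{B-\kappa-1}$, even if logarithmic factors are ignored. The order $1/B$ obtained by MCS is therefore the true one.

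The proof is in Appendix A.2. The reference sequence divides time into $K$ windows, each with its own family of bump functions. Low regret on a family requires a batch endpoint in the corresponding window.

### 4.3 The SE Kernel

**Theorem 3.** *Consider the SE kernel and fix $\alpha\in(0,1)$. There is $c_\alpha>0$ such that the following holds for all sufficiently large $T$ and all $2\le B\le(\log T)^{1/3}$. For any algorithm with $B$ adaptive batches, some $f$ with $\|f\|_k\le\Psi$ satisfies, with probability at least $1-\alpha$,*
$$R_T\ge c_\alpha B^{-3}\,T^{\rho_B}\Big(\frac{\log T}{\log\log T}\Big)^{d(1-\rho_B)}.$$

**Remark 4.** Since $1-\rho_B\ge\frac13$, this exceeds the SE bound in (5) throughout the regime $B=O(\log\log T)$ in which the conjecture was posed. For constant $B$, it matches the upper bound in Appendix D of MCS up to dimension-independent logarithmic factors.

The proof is in Appendix A.3. We embed a bandit with about $(\log T/\log\log T)^d$ arms in the RKHS ball. One arm is best, and the others form $B-1$ groups with different gaps. To achieve low regret, the algorithm must eventually concentrate on the best arm. In some batch it must then sharply increase its use of that arm while still unable to distinguish it from one of the groups. It cannot afford the same increase for more than a small fraction of that group.

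## 5 The Number of Batches at a Given Confidence

Fix $p>d/2+1$, and call the regret *near-optimal* if $R_T\le T^{1-\eta}(\log T)^p$. Define
$$\Pi(T,B)=\sup_{\text{algorithms}}\ \inf_{\|f\|_k\le\Psi}\mathbb P(R_T\text{ is near-optimal}),$$
where the supremum is over algorithms with $B$ adaptive batches.

**Corollary 1.** *There is a constant $C$, depending also on $p$, such that the following hold as $T\to\infty$.*

1. *For the Matérn kernel, uniformly in $B\ge2$,*
$$\Pi(T,B)=\min\{1,B/\ell_T\}+O(1/\ell_T).$$
2. *For the SE kernel, $\Pi(T,B)\to0$ if $B\le\ell_T-C$, and $\Pi(T,B)\to1$ if $B\ge\ell_T+C$.*
3. *With fixed batches, the conclusion of part 2 holds for both kernels.*

*Consequently, for each fixed $\delta\in(0,1)$, the least number of batches giving near-optimal regret with probability $1-\delta$ is as in the table of Section 1.*

The proof is in Appendix A.4.

**Remark 5.** Allowing a random $t_1$ does not change Corollary 1. It can be simulated with one additional batch by placing an endpoint at time $1$.

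## 6 Conclusion

At a fixed confidence level, the two standard kernels behave differently. For the Matérn kernel, the best probability of near-optimal regret grows linearly with the number of adaptive batches. For the SE kernel, it jumps from zero to one within a bounded number of batches. These findings are consistent with the expected-regret bounds of MCS, since Algorithm 1 can incur large regret when it fails. We have not determined the additive constants, and the one in Theorem 1 grows with $\nu/d$.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 1 (Matérn Upper Bound)

**Proof of Lemma 2.** Let $s=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^s$, with an equivalent norm (Wendland, 2005, Corollary 10.13). Hence $\|f\|_{H^s([0,1]^d)}=O(1)$.

On the unit cube, $\inf_{p\in\mathcal P}\|u-p\|_{H^s}\le C|u|_{H^s}$ (Dupont and Scott, 1980). Here $|\cdot|_{H^s}$ is the top-order seminorm, taken in the Slobodeckij sense for non-integer $s$. Since $s>d/2$, the $H^s$ norm controls the supremum norm. Rescaling to a cube of side $h$ gives
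$$e_Q\le C'h^{s-d/2}|f|_{H^s(Q)}.$$
The squared seminorm is the integral of a nonnegative function over $Q$ or over $Q\times Q$. Therefore $\sum_Q|f|^2_{H^s(Q)}\le|f|^2_{H^s([0,1]^d)}$, and the lemma follows. ∎

#### A.1.1 Definitions and Auxiliary Lemmas

In this subsection and the next, $x^*$ is a maximizer of $f$ on $\mathcal X_0$, $f^*=f(x^*)$, and $r(x)=f^*-f(x)$. We analyze the process in which all calls are completed even if they run past time $T$. This can only increase the regret.

Let $\mathcal E$ be the event that every sample mean meets the accuracy required for (3). Conditionally on earlier batches, each mean fails with probability at most $2T^{-4}$. There are at most $K\le T$ calls. Each involves at most $Ph(\epsilon_*)^{-d}=O(\epsilon_*^{-d/\nu})=O(T)$ means. Thus $\mathbb P(\mathcal E)\ge1-1/T$ for large $T$. Lemmas 3–5 are stated on $\mathcal E$.

For $Q\in\mathcal Q_{\tilde h}$, put $u_Q=\epsilon_*/2+e_Q$, so that $|\tilde f-f|\le u_Q$ on $S_0\cap Q$. Define
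$$\Gamma(S)=\tilde h^d\sum_{Q\in\mathcal Q_{\tilde h}:\,Q\cap S\ne\emptyset}\ \max_{x\in S\cap Q}r(x).$$
This quantity is monotone in $S$ and at most $\max_Sr$.

**Lemma 3.**

1. *A level-$j$ call on $S$ makes $O(n_j\log T)$ queries and satisfies $|\hat f_j-f|\le\epsilon_j$ on $S$.*
2. *The pilot makes $O(n_\kappa\log T)$ queries, and $\tilde h^d\sum_Qu_Q\le\epsilon_*$.*
3. *For $j>\kappa$, a level-$j$ call on $S$ has regret $O(n_j\Gamma(S)\log T)$.*

*Proof.* For $\epsilon\le1$ we have $h(\epsilon)=\Theta(\epsilon^{1/\nu})$. Also, $2+d/\nu=1/\eta$.

*Part 1.* The number of queries is $O(\epsilon_j^{-d/\nu-2}\log T)=O(n_j\log T)$. The error bound follows from (3) and $e_Q\le Ah(\epsilon_j)^\nu\le\epsilon_j/2$.

*Part 2.* The number of queries is $O(\epsilon_*^{-2\eta d/\nu-2}\log T)=O(\epsilon_*^{-4(1-\eta)}\log T)$. With $U=T/\log T$, we have $\epsilon_*^{-1/\eta}\le U$. The definition of $\kappa$ then gives
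$$\epsilon_*^{-4(1-\eta)}\le U^{4\eta(1-\eta)}=U^{1-(1-2\eta)^2}\le U^{1-\eta^\kappa}\le n_\kappa.\tag{6}$$
By Cauchy–Schwarz and Lemma 2,
$$\tilde h^d\sum_Qe_Q\le A\tilde h^{\nu+d/2}\le(A\tilde h^\nu)^{1/(2\eta)}\le\epsilon_*/2.$$
Here we used $A\ge1$, $\frac1{2\eta}=\frac{\nu+d/2}{\nu}>1$, and $A\tilde h^\nu\le\epsilon_*^{2\eta}/2$.

*Part 3.* Since $4(1-\eta)\ge2$, (6) gives $n_j\ge\epsilon_*^{-2}$, that is, $\epsilon_j\le\epsilon_*^{2\eta}$. So the level-$j$ partition refines $\mathcal Q_{\tilde h}$. Each $Q\in\mathcal Q_{\tilde h}$ therefore receives
$$O\big((\tilde h/h(\epsilon_j))^d\epsilon_j^{-2}\log T\big)=O(\tilde h^dn_j\log T)$$
queries, all in $S\cap Q$. Summing over $Q$ proves the claim. ∎

**Lemma 4.** *Let $\Delta=f^*-m$. Then $\Delta\ge0$, and the following hold for every $S\subseteq S_0$.*

1. *If $r\le\Delta/2$ on $S$, then $\Gamma(S)\le2\epsilon_*$.*
2. *If $\tilde f\ge m-g$ on $S$ for some $g\ge0$, then $\Gamma(S)\le\Delta+g+\epsilon_*$.*

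*Proof.* Write $F_Q=\max_{S_0\cap Q}\tilde f$. We have $(F_Q-f^*)_+\le u_Q$. By Lemma 3, the left side of (4) is thus at most $\epsilon_*$ when $m$ is replaced by $f^*$. That expression is strictly decreasing in $m$ wherever it is positive, so $m\le f^*$.

In part 1, every $x\in S\cap Q$ satisfies
$$r(x)\le\Delta-r(x)=f(x)-m\le(F_Q-m)_+ +u_Q.$$
In part 2, every $x\in S\cap Q$ satisfies
$$r(x)\le\Delta+m-\tilde f(x)+u_Q\le\Delta+g+u_Q.$$
Multiply by $\tilde h^d$, sum over $Q$, and apply (4) and part 2 of Lemma 3. ∎

**Lemma 5.** *The point $x^*$ is never eliminated, and after an ordinary batch at level $j$ we have $r\le4\epsilon_j$ on $S$. Moreover, consider a merged batch for the run $\{a+1,\dots,b\}$, with output set $S'$. If $\Delta\notin(8\epsilon_b,8\epsilon_a]$, then*
$$\Gamma(S^j)\le13\epsilon_{j-1}\quad(a<j\le b),\qquad\Gamma(S')\le11\epsilon_b.$$

*Proof.* The claims about ordinary batches follow from $|\hat f_j-f|\le\epsilon_j$. In a merged batch, $x^*$ survives because $\hat f_{j(x^*)}(x^*)+\epsilon_{j(x^*)}\ge f^*\ge m$.

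The run is maximal, so level $a\ge\kappa$ was ordinary. Hence the input set satisfies $S\subseteq S_0$ and $r\le4\epsilon_a$ on $S$.

*Case 1: $\Delta>8\epsilon_a$.* Part 1 of Lemma 4 gives $\Gamma(S)\le2\epsilon_*$. All sets in question are subsets of $S$, so the bounds follow.

*Case 2: $\Delta\le8\epsilon_b$.* We have $\Gamma(S^{a+1})\le4\epsilon_a$. For $j>a+1$, part 2 of Lemma 4 gives
$$\Gamma(S^j)\le8\epsilon_b+4\epsilon_{j-1}+\epsilon_*\le13\epsilon_{j-1}.$$
Now take $x\in S'\cap Q$, and write $j=j(x)$. Since $x$ survived, $f(x)\ge m-2\epsilon_j$, and so $r(x)\le\Delta+2\epsilon_j$. If $j<b$, then $x\notin S^{j+1}$, which means $\tilde f(x)<m-4\epsilon_j$. In that case
$$u_Q\ge f(x)-\tilde f(x)>2\epsilon_j.$$
Whether $j<b$ or $j=b$, we obtain $r(x)\le\Delta+2\epsilon_b+u_Q$. Hence $\Gamma(S')\le\Delta+2\epsilon_b+\epsilon_*\le11\epsilon_b$. ∎

#### A.1.2 Completion of the Proof

Call level $j$ *critical* if $8\epsilon_j<\Delta\le8\epsilon_{j-1}$. At most one level is critical. It is determined by $f$ and the first $\kappa$ batches, which are independent of $\mathcal J$. When $B<K$, the probability that $\mathcal J$ contains a critical level is therefore at most
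$$\frac{K-B+2}{K-\kappa-2}=1-\frac{B-\kappa-4}{K-\kappa-2}.$$
When $B\ge K$, this probability is zero.

Suppose that $\mathcal E$ holds and $\mathcal J$ contains no critical level. Then every run satisfies $\Delta\notin(8\epsilon_b,8\epsilon_a]$. By (1), $n_j\epsilon_{j-1}=U^{\rho_K}$ for $1\le j\le K$. We bound the regret in three parts.

- For $j\le\kappa$, every query in batch $j$, including the pilot queries, has regret $O(\epsilon_{j-1})$. For $j=1$, this uses $r\le2\Psi$ and $\epsilon_0=1$. By Lemma 3, each such batch has regret $O(U^{\rho_K}\log T)$.
- For $j>\kappa$, Lemma 5 shows that the level-$j$ call, ordinary or merged, is made on a set with $\Gamma\le13\epsilon_{j-1}$. By Lemma 3, it has regret $O(U^{\rho_K}\log T)$.
- Level $K-1$ is ordinary, so the final batch has regret at most $4T\epsilon_{K-1}=4U^{\rho_K}\log T$.

The total is $O(KU^{\rho_K}\log T)=O(KT^{\rho_K}(\log T)^{1-\rho_K})$. ∎

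### A.2 Proof of Theorem 2 (Matérn Lower Bound)

Let $\mathcal F_t$ be generated by the internal randomness and $y_1,\dots,y_t$, whether or not these observations have been revealed. The query $x_{t+1}$ is $\mathcal F_t$-measurable. Both lower bounds use the following standard fact (cf. Kaufmann et al., 2016).

**Lemma 6.** *For functions $f,f'$, a stopping time $\zeta\le T$, and an event $E\in\mathcal F_\zeta$,*
$$|\mathbb P_f(E)-\mathbb P_{f'}(E)|\le\frac1{2\sigma}\Big(\mathbb E_f\sum_{t\le\zeta}(f(x_t)-f'(x_t))^2\Big)^{1/2}.$$

*Proof.* By optional stopping, the KL divergence between the two laws on $\mathcal F_\zeta$ equals the displayed expectation divided by $2\sigma^2$. Apply Pinsker's inequality. ∎

**Choosing a window.** Use the reference sequence for $(T,K)$. For $0\le j<K$, let $A_j$ be the event that no endpoint lies in $[n_j,n_{j+1})$. These $K$ windows are disjoint, and none contains $t_B=T$. Write $\mathbb P_0$ for the law under $f=0$.

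If $t_1\ge n_1$, then $\mathbb P_0(A_0)=1$. Otherwise, at most $B-2$ of the windows $1,\dots,K-1$ contain an endpoint. In either case, some $j$ satisfies
$$\mathbb P_0(A_j)\ge1-\frac{B-2}{K-1}.$$
For fixed batches and $K\ge B$, some $j$ satisfies $\mathbb P_0(A_j)=1$. Fix such a $j$.

**Choosing the functions.** Let
$$\lambda=\max\{\alpha^{-2},(2/\alpha)^{1/(1-2\eta)}\},\qquad q=\lceil(\lambda n_j)^{1/(2\nu+d)}\rceil,\qquad M=q^d.$$
Take a smooth $[0,1]$-valued function with maximum $1$ and support inside $(0,1)^d$. Rescale it to each of the $M$ cubes of side $1/q$. This gives $g_1,\dots,g_M$ with disjoint supports and $\|g_i\|_{H^{\nu+d/2}}=O(q^\nu)$.

For a small constant $c_0\le\sigma$ and $\epsilon=c_0q^{-\nu}$, each $f_i=\epsilon g_i$ has RKHS norm at most $\Psi$. Our choices ensure
$$\frac1M\le\frac\alpha2,\qquad\frac{n_j\epsilon^2}{M}\le\sigma^2\alpha^2,\qquad\epsilon\ge c_02^{-\nu}(\lambda n_j)^{-\eta}.\tag{7}$$

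**Changing measure.** Put $\zeta=\lceil n_j\rceil-1$ and $n=\lceil n_{j+1}\rceil\le T$, and define
$$E_i=A_j\cap\Big\{\sum_{t\le n}g_i(x_t)\le n/2\Big\}.$$
The first endpoint that is at least $n_j$ is chosen by time $\zeta$, so $A_j\in\mathcal F_\zeta$. On $A_j$, the queries $x_1,\dots,x_n$ have also been chosen by then. Hence $E_i\in\mathcal F_\zeta$.

Since $\sum_ig_i\le1$, at most one index violates the second condition in $E_i$. Lemma 6, Jensen's inequality, and (7) give
$$\frac1M\sum_i\mathbb P_{f_i}(E_i)\ge\mathbb P_0(A_j)-\frac1M-\frac1{2\sigma}\sqrt{\frac{n_j\epsilon^2}{M}}\ge\mathbb P_0(A_j)-\alpha.$$
On $E_i$, the regret under $f_i$ is at least $\epsilon n/2$. By (1) and (7), this is at least $c_02^{-\nu-1}\lambda^{-\eta}T^{\rho_K}$. As $\lambda$ is bounded by a polynomial in $1/\alpha$, the theorem follows. ∎

### A.3 Proof of Theorem 3 (SE Lower Bound)

#### A.3.1 An Auxiliary Lemma

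**Lemma 7.** *For every integer $q\ge2$ and $M=q^d$, there are points $w_1,\dots,w_M\in[0,1]^d$ and functions $g_1,\dots,g_M$ on $[0,1]^d$ such that*
$$g_i\ge0,\qquad\sum_ig_i\le1,\qquad g_i(w_i)=1,\qquad\|g_i\|_k\le e^{C_0q\log q},$$
*where $C_0$ depends only on $d$ and $l$.*

*Proof.* First let $d=1$. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, with roots $\xi_1,\dots,\xi_q$. The Hermite–Fejér polynomials
$$(1-\xi\xi_i)\Big(\frac{\mathsf T_q(\xi)}{q(\xi-\xi_i)}\Big)^2$$
have degree less than $2q$. They are nonnegative on $[-1,1]$, they sum to $1$, and the $i$-th equals $1$ at $\xi_i$ (Fejér, 1916). Transfer them affinely to $[0,1]$, obtaining polynomials $p_i$ and nodes $w_i$. Then
$$g_i(x)=p_i(x)\,e^{-(x-w_i)^2/(2l^2)}$$
has the first three properties.

The functions $(x-w_i)^ae^{-(x-w_i)^2/(2l^2)}/(l^a\sqrt{a!})$, for integers $a\ge0$, form an orthonormal basis of the SE RKHS on $\mathbb R$ (Steinwart et al., 2006, together with translation invariance). Markov's inequality for polynomials gives $|p_i^{(a)}|\le(8q^2)^a$ on $[0,1]$. Hence
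$$\|g_i\|_k^2\le\sum_{a<2q}\frac{l^{2a}\,p_i^{(a)}(w_i)^2}{a!}\le\sum_{a<2q}(8q^2l)^{2a}=e^{O(q\log q)}.$$
For general $d$, take tensor products. The norms multiply because the SE kernel is a product kernel. ∎

#### A.3.2 Completion of the Proof

Set $q=\lfloor c_1\log T/\log\log T\rfloor$ and $M=q^d$. Choose the constant $c_1>0$ small enough that $e^{C_0q\log q}\le T^{1/8}$. For large $T$, the assumption on $B$ gives $B^2/M\le\alpha/4$.

Use the reference sequence for $(T/M,B)$, and define
$$V=Mn_1=T^{\rho_B}M^{1-\rho_B},\qquad R=\frac{\alpha^2\sigma V}{8B^3},\qquad\epsilon_j=\frac{\alpha\sigma}{2B\sqrt{n_j}}\quad(1\le j<B).$$
By (1),
$$M\epsilon_jn_{j+1}=\frac{\alpha\sigma V}{2B},\qquad\frac{R}{\epsilon_jn_{j+1}}=\frac{\alpha M}{4B^2}.\tag{8}$$

**Case 1: $t_1>\alpha V/4$.** Apply Lemma 7 with the constant $q_0=\lceil2/\alpha\rceil$ in place of $q$. Let $f=c_2g_I$, where $I$ is uniform and $c_2>0$, depending on $\alpha$, ensures $\|f\|_k\le\Psi$.

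The first batch is independent of $I$, and at most one index has $\sum_{t\le t_1}g_i(x_t)>t_1/2$. Thus $R_T\ge c_2t_1/2\ge c_2\alpha V/8$ with probability at least $1-\alpha$. The same holds for some fixed value of $I$, which proves the theorem in this case.

**Case 2: $t_1\le\alpha V/4$.** Draw uniformly at random an index $I$ and pairwise disjoint groups $G_1,\dots,G_{B-1}\subseteq\{1,\dots,M\}\setminus\{I\}$, each of size $\lfloor M/B\rfloor$. Set $\Delta_I=0$, set $\Delta_i=\epsilon_j$ for $i\in G_j$, and set $\Delta_i=\epsilon_1$ for all remaining indices. Define
$$f=\sum_i(\epsilon_1-\Delta_i)\,g_i.$$
Since $n_1\ge\sqrt{T/M}$, we have $\|f\|_k\le\sigma(T/M)^{-1/4}MT^{1/8}\le\Psi$ for large $T$.

The maximum of $f$ is $\epsilon_1$, attained at $w_I$. Thus $r=\epsilon_1(1-\sum_ig_i)+\sum_i\Delta_ig_i$. Writing $W_i(t)=\sum_{s\le t}g_i(x_s)$, we obtain
$$R_T\ge\epsilon_{B-1}\big(T-W_I(T)\big),\qquad R_T\ge\epsilon_j\sum_{i\in G_j}W_i(T).\tag{9}$$
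Below, $\mathbb P$ includes the random assignment of indices. We show that $\mathbb P(R_T\le R)\le\alpha$.

*Step 1: Low regret forces a jump.* The first batch is independent of $I$, so $\mathbb E\,W_I(t_1)\le t_1/M$. Hence
$$\mathbb P(W_I(t_1)>n_1)\le t_1/V\le\alpha/4.$$
If $W_I(T)\le n_B=T/M$, then (8) and (9) give $R_T\ge\epsilon_{B-1}T/2=\alpha\sigma V/(4B)>R$.

Therefore, if $R_T\le R$ and $W_I(t_1)\le n_1$, then $W_I(t_B)>n_B$. By (9), one of the following events must then occur, for some $1\le j<B$:
$$E_j=\Big\{W_I(t_j)\le n_j,\quad W_I(t_{j+1})>n_{j+1},\quad\sum_{i\in G_j}W_i(t_{j+1})\le R/\epsilon_j\Big\}.$$

*Step 2: Change of measure.* Let $\mathbb Q_j$ be the law with the same random assignment but with objective $f-\epsilon_jg_I$. Condition on the assignment, and let
$$\zeta=\max\{0\le t\le T:W_I(t)\le n_j\}.$$
This is a stopping time, because $W_I$ is nondecreasing and $W_I(t+1)$ is $\mathcal F_t$-measurable.

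All of batch $j+1$ is chosen at time $t_j$, so $E_j\in\mathcal F_{t_j}$. Also $E_j\subseteq\{t_j\le\zeta\}$, and hence $E_j\in\mathcal F_\zeta$. Since $\sum_{t\le\zeta}g_I(x_t)^2\le W_I(\zeta)\le n_j$, Lemma 6 and averaging over assignments give
$$\mathbb P(E_j)\le\mathbb Q_j(E_j)+\frac{\epsilon_j\sqrt{n_j}}{2\sigma}=\mathbb Q_j(E_j)+\frac{\alpha}{4B}.$$

*Step 3: Symmetry.* Under $\mathbb Q_j$, all indices in $H=G_j\cup\{I\}$ have the same coefficient. Conditionally on $H$ and the other groups, the objective is therefore fixed. Under this conditioning, $I$ is uniform on $H$ and independent of the algorithm's trajectory.

Fix a trajectory, and count the indices $i\in H$ for which $E_j$ would hold with $I=i$ and $G_j=H\setminus\{i\}$. Each such index has $W_i(t_{j+1})>n_{j+1}$. If $i_0$ is one of them, then $\sum_{i\in H\setminus\{i_0\}}W_i(t_{j+1})\le R/\epsilon_j$. So there are at most $1+R/(\epsilon_jn_{j+1})$ such indices. Using $|H|\ge M/B$ and (8),
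$$\mathbb Q_j(E_j)\le\frac BM+\frac{\alpha}{4B}.$$

Combining the three steps,
$$\mathbb P(R_T\le R)\le\frac\alpha4+(B-1)\Big(\frac BM+\frac\alpha{2B}\Big)\le\alpha.$$
Some fixed assignment satisfies the same inequality. Substituting $M$ into $R$ completes the proof. ∎

### A.4 Proof of Corollary 1

Suppose $K=\ell_T+z$ is an integer, with $z$ bounded. Then $\eta^K\log T=\eta^z\log\log T$, and so
$$T^{\rho_K}=T^{1-\eta}(\log T)^{(1-\eta)\eta^z+o(1)}.\tag{10}$$
Choose an integer constant $C_1$ with $\eta^{C_1}<p-d/2-1$ and $(1-\eta)\eta^{-C_1}>p$. Put $K_+=\lceil\ell_T\rceil+C_1$ and $K_-=\lfloor\ell_T\rfloor-C_1$.

By (10), for large $T$, the bounds in (2) and Theorem 1 are near-optimal when $K=K_+$. On the other hand, $T^{\rho_{K_-}}$ exceeds the near-optimal threshold by a positive power of $\log T$.

*Part 1.* Theorem 1 with $K=K_+$ gives
$$\Pi(T,B)\ge\min\{1,B/\ell_T\}-O(1/\ell_T),$$
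where the inequality is trivial for $B<\kappa+5$. Theorem 2 with $K=K_-$ and $\alpha=1/\ell_T$ gives
$$\Pi(T,B)\le\frac{B-2}{K_--1}+\frac1{\ell_T}.$$
For $B\le\ell_T$, this is $B/\ell_T+O(1/\ell_T)$. For larger $B$, use $\Pi\le1$.

*Parts 2 and 3.* For $B\ge K_+$, the fixed batches in (2) succeed with probability at least $1-1/T$. An algorithm with $B\le K_-$ batches is also an algorithm with $K_-$ batches. Apply Theorem 3 for the SE kernel, and the last sentence of Theorem 2 for the Matérn kernel with fixed batches. For every fixed $\alpha>0$, the worst-case success probability is then at most $\alpha$ for all large $T$. Taking $C=C_1+1$ completes the proof. ∎
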